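# Asymptotics for argmin processes: A converse to the convexity argument for independent summands with nondegenerate limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kato (2009) proved that the argmin process of parametrized convex objective functions converges weakly if these functions converge weakly, as processes in the parameter, to a continuous limit with unique minimizers. We extend his theorem to quasi-convex functions and prove a converse in the convex case. The converse applies when the objective function, normalized to vanish at the origin, splits into two asymptotically independent convex parts whose finite dimensional distributions converge, uniformly in the parameter, to continuous nondegenerate limits. For i.i.d. summands with a Gaussian limit, we find the exact nondegeneracy condition. We then consider i.i.d. convex M-estimation with an arbitrary index set, under uniform versions of the usual moment and nonsingularity conditions. There, weak convergence of the estimator to a tight limit is equivalent to the Donsker property of the scores together with a uniform law of large numbers. It also implies a uniform Bahadur representation and consistency of the bootstrap.

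*AMS subject classifications:* 60B12, 60F17, 62E20.

*Keywords:* Argmin process; Bootstrap; Convexity argument; Donsker class; Necessary and sufficient condition.

## 1. Introduction

This paper asks when the convexity argument for argmin processes can be reversed. Let $f_n(x,\tau)$ and $f_\infty(x,\tau)$ be real random functions on $\mathbb R^d\times T$, minimized in $x$ by $x_n(\tau)$ and $x_\infty(\tau)$. Fix a dense sequence $\xi_1,\xi_2,\dots$ in $\mathbb R^d$. We compare the statements

$$(f_n(\xi_j,\cdot))_{j\le k}\rightsquigarrow(f_\infty(\xi_j,\cdot))_{j\le k}\quad\text{in }(\ell^\infty(T))^k\text{ for every }k,\tag{1}$$

$$x_n(\cdot)\rightsquigarrow x_\infty(\cdot)\quad\text{in }(\ell^\infty(T))^d.\tag{2}$$

Kato [1, Theorem 1] showed that (1) implies (2) under the following conditions: $T\subset\mathbb R^q$ is compact, the functions are convex in $x$ and continuous in $\tau$, $x_n$ is bounded, and $x_\infty$ is unique and continuous.

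In applications, $\tau$ may be a quantile level, a threshold or a weight function, and the hard step is the tightness contained in (1). This step appears to prove more than is needed, since (1) controls the whole objective function and (2) concerns one point of it. One might therefore expect the estimator to converge in models where (1) fails.

For a single value of $\tau$, convexity arguments go back to Haberman [2], Pollard [3], Niemiro [4], Hjort and Pollard [5] and Geyer [6]. Later argmin theorems allow non-unique minimizers [7] and constraints [8,9]. Estimators indexed by a parameter are treated by Koltchinskii [10], Portier [11] and Cattaneo, Feng and Shigida [12], among others. These works give sufficient conditions. For instance, Theorem 2 of [11] assumes that the estimating functions near the true parameter form a Donsker class. The closest converse known to us is Vervaat's lemma [13] on monotone processes and their inverses. In that setting $\tau$ itself runs through the linear perturbations of one convex function, which allows a pathwise argument. For a general parameter no pathwise converse holds.

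Our main result is Theorem 2. Suppose that $f_n(0,\tau)=0$ and that $f_n$ is the sum of two asymptotically independent convex parts, such as the contributions of two halves of a sample. Suppose that their finite dimensional distributions converge, uniformly in $\tau$, to continuous limits that are nondegenerate in the linear directions. If $x_\infty$ is unique, then **(1) and (2) are equivalent**. No moment or entropy condition is imposed, and the limit need not be quadratic or Gaussian. For i.i.d. summands with a Gaussian limit, Theorem 3 shows that the nondegeneracy condition is exact.

Theorem 4 applies the converse to convex M-estimators based on i.i.d. data. Under uniform moment and nonsingularity conditions, it characterizes their weak convergence over an arbitrary index set. In particular, the Donsker property of the scores is necessary. Weak convergence, however it was established, then yields a uniform Bahadur representation and bootstrap consistency. The last conclusion extends the direct half of the theorem of Giné and Zinn [14] from sample means to convex M-estimators.

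The proof selects, from one half of the data, a parameter at which that half behaves badly. This device is borrowed from the symmetrization lemma of empirical process theory [15, Lemma 2.3.7]. At the selected parameter, the other half supplies any prescribed linear perturbation, approximately, with positive probability. A duality argument in the spirit of Attouch's theorem [16, Theorem 12.35] shows that some such perturbation makes the bad behavior visible in the minimizer.

Section 2 contains the general results and Section 3 gives three examples. Two deterministic lemmas are proved in the Appendix.

We use the following notation. Weak convergence $\rightsquigarrow$, convergence in outer probability $\xrightarrow{p}$, and the outer and inner probabilities $\mathrm P^*,\mathrm P_*$ are as in [15]. Independent observations are coordinates of a product space. Functions on $T$ are compared in the metric $1\wedge\sup_\tau\|\cdot\|$. For bounded limits this gives the usual convergence in $\ell^\infty(T)$, without requiring boundedness for finite $n$. We write $g^\tau$ for $g(\cdot,\tau)$.

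A point $y$ is an *$\varepsilon$-minimizer* of $g$ if $g(y)\le\inf g+\varepsilon$. Throughout, $x_n$ is any map, measurable or not, such that

$$\varepsilon_n:=\sup_{\tau\in T}\{f_n(x_n(\tau),\tau)-\inf_x f_n(x,\tau)\}\xrightarrow{p}0.\tag{3}$$

Until Section 2.4, $(T,\rho)$ is a compact pseudometric space. We call $x_n$ *asymptotically equicontinuous* if, for every $\eta>0$,

$$\lim_{\delta\downarrow0}\limsup_n \mathrm P^*\Big(\sup_{\rho(\sigma,\tau)\le\delta}\|x_n(\sigma)-x_n(\tau)\|>\eta\Big)=0.$$

## 2. Asymptotics for argmin processes

### 2.1. The direct theorem

We begin with the easier implication. A function is quasi-convex if its sublevel sets are convex.

**Theorem 1.** *Suppose that $f_n$ and $f_\infty$ are quasi-convex in $x$. Suppose that, almost surely, $f_\infty$ is jointly continuous and $f_\infty^\tau$ has a unique minimizer $x_\infty(\tau)$ for every $\tau$. Then $x_\infty$ is a random element of $(C(T))^d$, and (1) implies (2).*

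**Remark 1.** A function that is convex in $x$ and continuous in $\tau$ is jointly continuous [17, Theorem 10.7]. Hence Theorem 1 contains Theorem 1 of [1]. It requires no continuity of $f_n$, and the continuity of $x_\infty$ is now a conclusion.

**Proof of Theorem 1.** Discard the exceptional null set. Let $g$ be a path of $f_\infty$, with minimizers $y(\tau)$. Let $g_n$ be nonrandom and quasi-convex in $x$, with $g_n(\xi_j,\cdot)\to g(\xi_j,\cdot)$ uniformly for each $j$. Let $y_n(\tau)$ be an $o(1)$-minimizer of $g_n^\tau$, uniformly in $\tau$.

Lemma 2 in the Appendix gives $y_n(\tau_n)\to y(\tau)$ whenever $\tau_n\to\tau$. The choice $g_n=g$ shows that $y$ is continuous. By compactness of $T$, we then have $y_n\to y$ uniformly. Taking the $g_n$ to be paths of $f_\infty$ shows that $x_\infty$ is a continuous function of $(f_\infty(\xi_j,\cdot))_{j\ge1}$. In particular, it is measurable.

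Now put

$$X_n=\Big((f_n(\xi_j,\cdot))_{j\ge1},\ 1\wedge\varepsilon_n,\ \frac{x_n(\cdot)}{n(1+\|x_n(\cdot)\|)}\Big).$$

By (1), (3) and [15, Theorem 1.4.8], $X_n\rightsquigarrow X_\infty=((f_\infty(\xi_j,\cdot))_{j\ge1},0,0)$ in the product topology. The last coordinate ensures that $x_n=H_n(X_n)$ for a map $H_n$ on the range of $X_n$. Write also $x_\infty=H_\infty(X_\infty)$.

We have shown that $H_n(z_n)\to H_\infty(z)$ whenever points $z_n$ in the range of $X_n$ converge, along a subsequence, to a point $z$ in the range of $X_\infty$. This is the hypothesis of the extended continuous mapping theorem [18, Theorem 18.11], which gives (2). □

### 2.2. The converse theorem

Adding a function of $\tau$ to $f_n$ does not change $x_n$, so a converse needs a normalization. Let $\mathcal C$ be the set of convex functions $g:\mathbb R^d\to\mathbb R$ with $g(0)=0$, with the metric

$$\Delta(g,h)=\sum_{j\ge1}2^{-j}\{1\wedge|g(\xi_j)-h(\xi_j)|\}.$$

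Convex functions that converge to finite limits on a dense set converge locally uniformly [17, Theorem 10.8]. Thus $\Delta$ metrizes locally uniform convergence, and $g\mapsto(g(\xi_j))_j$ identifies $\mathcal C$ with a closed subset of $\mathbb R^{\mathbb N}$.

We write $g_n\xrightarrow{fd}g$ if

$$(g_n(y_j,\tau_{nj}))_{j\le k}\rightsquigarrow(g(y_j,\tau_j))_{j\le k}$$

for all $k$, all $y_j\in\mathbb R^d$ and all nonrandom $\tau_{nj}\to\tau_j$. This condition concerns only random vectors of fixed dimension. It does not imply tightness in $\tau$.

A function $b$ is *superlinear* if $b(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. We call a random element of $\mathcal C$ *nondegenerate* if, for some superlinear $b\in\mathcal C$, the support of its law contains all the functions

$$b_v(x)=b(x)-v'x,\qquad v\in\mathbb R^d.$$

An example is $D(x)+x'W$, where $D\in\mathcal C$ is nonrandom and superlinear and $W$ has any law with full support.

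**Assumption 1.** We have $f_n=A_n+B_n+C_n$, where $A_n^\tau,B_n^\tau,C_n^\tau\in\mathcal C$, and the following hold.

(i) For each $(x,\tau)$, the variables $A_n(x,\tau)$ and $B_n(x,\tau)$ are measurable functions of random elements $U_n$ and $V_n$, respectively. The map $(U_n,V_n)$ is perfect. The total variation distance between its law and the product of its marginals tends to zero. Also, $\sup_\tau|C_n(x,\tau)|\xrightarrow{p}0$ for each $x$.

(ii) $A_n\xrightarrow{fd}A$ and $B_n\xrightarrow{fd}B$, where $A^\tau,B^\tau\in\mathcal C$ depend continuously on $\tau$.

(iii) $A^\tau$ and $B^\tau$ are nondegenerate at every non-isolated point $\tau$.

Here a map $\phi$ is perfect if $\mathrm P^*(\phi\in F)=(\mathrm P\circ\phi^{-1})^*(F)$ for all sets $F$. This measurability convention holds for coordinate projections of product probability spaces and for Borel maps between Polish spaces.

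**Theorem 2.** *Suppose Assumption 1 holds, and let $f_\infty=A+B$ with $A$ and $B$ independent. If $x_n$ is asymptotically equicontinuous, then (1) holds, for every choice of the dense sequence. Consequently, if almost surely $f_\infty^\tau$ has a unique minimizer for every $\tau$, then (1) and (2) are equivalent.*

We comment on the assumptions before giving the proof.

**Remark 2.** For independent observations, one splits the sample in two and takes $C_n=0$.

Condition (i) also covers $f_n=\sum_{i\le n}g_n(\cdot,\cdot,Z_i)$ with summands in $\mathcal C$, where $(Z_i)$ is a stationary absolutely regular sequence in a Polish space, realized canonically. It suffices that $\sup_\tau|g_n(x,\tau,Z_1)|\xrightarrow{p}0$ for each $x$. One lets $C_n$ consist of $k_n$ terms in the middle of the sample, with $k_n\to\infty$ slowly enough. No mixing rate is needed for (i).

**Remark 3.** Some independence is needed. Let $T=[0,1]$, and multiply both $A^\tau$ and $B^\tau$ by 2 at one independent, uniformly distributed point $\tau$. This changes neither the minimizers nor the finite dimensional distributions, but it destroys (1).

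Call a pair $(g,\tilde g)\in\mathcal C^2$ *$\eta$-separated* if the following holds. Whenever $c,\tilde c\in\mathcal C$ are within $\Delta$-distance $\eta$ of zero, every $\eta$-minimizer of $g+c$ is at distance greater than $\eta$ from every $\eta$-minimizer of $\tilde g+\tilde c$.

The next lemma says that adding $B_n$ separates any two different functions with probability bounded away from zero. It is essential that no bound is placed on $\tilde a$.

**Lemma 1.** *Suppose that $B_n$ and $B$ satisfy (ii) and (iii). For every compact $\mathcal K\subset\mathcal C$ and every $\varepsilon>0$, there is $\eta>0$ with the following property. Let $n\ge1/\eta$, let $\sigma\ne\tau$, and let $a,\tilde a\in\mathcal C$ be nonrandom, with*

$$\rho(\sigma,\tau)\le\eta,\qquad\Delta(a,\mathcal K)\le\eta,\qquad\Delta(a,\tilde a)\ge\varepsilon.$$

*Then $(a+B_n^\sigma,\tilde a+B_n^\tau)$ is $\eta$-separated with inner probability at least $\eta$ under the law of $V_n$.*

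**Proof.** Otherwise there is a counterexample $(n_k,\sigma_k,\tau_k,a_k,\tilde a_k)$ for each $\eta=1/k$. Along a subsequence, $n_k$ is strictly increasing, $a_k\to a\in\mathcal K$, and $\sigma_k,\tau_k\to\tau_0$. Since $\sigma_k\neq\tau_k$, the point $\tau_0$ is not isolated. By (ii),

$$(B_{n_k}^{\sigma_k},B_{n_k}^{\tau_k})\rightsquigarrow(B^{\tau_0},B^{\tau_0})\quad\text{in }\mathcal C^2.$$

Let $b$ be the superlinear function given by (iii) for $B^{\tau_0}$. Fix $v\in\mathbb R^d$ and $r>0$. Consider the event that both $B_{n_k}^{\sigma_k}$ and $B_{n_k}^{\tau_k}$ lie in the open ball of radius $r$ about $b_v$. By the portmanteau theorem, its probability has a positive lower limit, and so eventually exceeds $1/k$. The event therefore contains an outcome at which the pair in the statement is not $(1/k)$-separated.

Let $r$ tend to zero slowly with $k$, and absorb the perturbations $c,\tilde c$ into the two realizations of $B_{n_k}$. We obtain $b_k,\tilde b_k\to b_v$ in $\mathcal C$ such that $a_k+b_k$ and $\tilde a_k+\tilde b_k$ have $(1/k)$-minimizers within distance $1/k$ of each other.

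This holds for every $v$. Lemma 3 in the Appendix gives $\tilde a_k\to a$, which contradicts $\Delta(a_k,\tilde a_k)\ge\varepsilon$. □

**Proof of Theorem 2.** For each $\delta>0$, fix a finite set $S_\delta\subset T$ and a map $\tau\mapsto[\tau]\in S_\delta$ with $\rho(\tau,[\tau])\le\delta$. We first show that, for every $\varepsilon>0$,

$$\lim_{\delta\downarrow0}\limsup_n\mathrm P^*\Big(\sup_\tau\Delta(A_n^{[\tau]},A_n^\tau)>\varepsilon\Big)=0.\tag{4}$$

Fix $\gamma>0$. Choose $M_j$ with $\mathrm P(\sup_\tau|A(\xi_j,\tau)|>M_j)\le2^{-j}\gamma$. The set

$$\mathcal K=\{g\in\mathcal C:|g(\xi_j)|\le M_j\text{ for all }j\}$$

is compact, and with probability at least $1-\gamma$ it contains $A^\tau$ for all $\tau$. Take $\eta$ from Lemma 1, and let $\delta\le\eta$. Note that $\eta$ does not depend on $\delta$. By (ii),

$$\limsup_n\mathrm P\Big(\max_{s\in S_\delta}\Delta(A_n^s,\mathcal K)\ge\eta\Big)\le\gamma.\tag{5}$$

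Let $\mu_n,\nu_n$ be the laws of $U_n,V_n$. Let $E_n$ be the set of values of $U_n$ for which

$$\max_{s\in S_\delta}\Delta(A_n^s,\mathcal K)<\eta\quad\text{and}\quad\sup_\tau\Delta(A_n^{[\tau]},A_n^\tau)>\varepsilon.$$

Let $F_n$ be the set of values of $(U_n,V_n)$ for which $(A_n^{[\tau]}+B_n^{[\tau]},A_n^\tau+B_n^\tau)$ is $\eta$-separated for some $\tau$.

Fix $u\in E_n$, and choose $\tau$ such that $\Delta(A_n^{[\tau]},A_n^\tau)>\varepsilon$ at $u$. Then $[\tau]\ne\tau$, and Lemma 1 applies with $\sigma=[\tau]$, $a=A_n^{[\tau]}$ and $\tilde a=A_n^\tau$. Hence the section of $F_n$ at $u$ has inner $\nu_n$-measure at least $\eta$. Fubini's inequality for outer integrals [15, Lemma 1.2.6] yields

$$(\mu_n\otimes\nu_n)^*(F_n)\ge\eta\,\mu_n^*(E_n).$$

No measurable choice of $\tau$ is needed here. By (i),

$$\mathrm P^*((U_n,V_n)\in F_n)\ge\eta\,\mathrm P^*(U_n\in E_n)-o(1).\tag{6}$$

With inner probability tending to one, $\varepsilon_n\le\eta$ and $\sup_\tau\Delta(C_n^\tau,0)\le\eta$. If in addition $(U_n,V_n)\in F_n$, the definition of separation gives $\|x_n([\tau])-x_n(\tau)\|>\eta$ for some $\tau$. Combining this with (5) and (6), we get

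$$\begin{aligned}&\limsup_n\mathrm P^*\Big(\sup_\tau\Delta(A_n^{[\tau]},A_n^\tau)>\varepsilon\Big)\\&\qquad\le\gamma+\frac1\eta\limsup_n\mathrm P^*\Big(\sup_{\rho(\sigma,\tau)\le\delta}\|x_n(\sigma)-x_n(\tau)\|>\eta\Big).\end{aligned}$$

Letting $\delta\downarrow0$ and then $\gamma\downarrow0$ proves (4).

By symmetry, (4) holds for $B_n$. Since $C_n$ is uniformly negligible, it also holds for $f_n$. For fixed $\delta$, conditions (i) and (ii) give

$$(f_n(\xi_j,[\cdot]))_{j\le k}\rightsquigarrow(f_\infty(\xi_j,[\cdot]))_{j\le k},$$

because only finitely many variables are involved. As $\delta\downarrow0$, the right side converges uniformly to $(f_\infty(\xi_j,\cdot))_{j\le k}$. Testing against bounded Lipschitz functions and using (4) for $f_n$, we obtain (1). The dense sequence was arbitrary.

Finally, suppose that the minimizers of $f_\infty$ are unique. By Theorem 1, $x_\infty$ is continuous and (1) implies (2). Conversely, (2) with a continuous limit implies asymptotic equicontinuity, and hence (1). □

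**Remark 4.** Under Assumption 1, convergence of one argmin process to a continuous limit transfers to penalized versions. Let $\pi_n$ be nonrandom and convex in $x$, and let $\pi_n(x,\cdot)$ converge uniformly to a continuous $\pi(x,\cdot)$ for each $x$. Theorem 2 gives (1) for $f_n$, hence for $f_n+\pi_n$. Theorem 1 then applies if $f_\infty+\pi$ has unique minimizers.

### 2.3. The exact condition for Gaussian limits

Let

$$f_\infty(x,\tau)=D(x,\tau)+x'W(\tau),\tag{7}$$

where $D^\tau\in\mathcal C$ is nonrandom and continuous in $\tau$, and $W$ is a centered Gaussian process with continuous paths. Assume that, for almost every path of $W$, the minimizer $x_\infty(\tau)$ exists and is unique for all $\tau$.

By an *i.i.d. array* we mean $f_n=\sum_{i=1}^ng_n(\cdot,\cdot,Z_{ni})$, where $Z_{n1},\dots,Z_{nn}$ are i.i.d., $g_n(\cdot,\tau,z)\in\mathcal C$, and $g_n(x,\tau,\cdot)$ is measurable.

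**Theorem 3.** *Let $f_\infty$ be as in (7).*

*(a) If $\operatorname{Var}W(\tau)$ is nonsingular at every non-isolated $\tau$, then (1) and (2) are equivalent for every i.i.d. array with $f_n\xrightarrow{fd}f_\infty$.*

*(b) If $\rho$ is a metric and $\operatorname{Var}W(\tau_0)$ is singular at some non-isolated $\tau_0$, then there is an i.i.d. array with $f_n\xrightarrow{fd}f_\infty$ whose minimizers satisfy (2), but for which (1) fails.*

**Proof.** (a) Let $A_n$ be the sum of the first $\lfloor n/2\rfloor$ terms, let $B_n$ be the sum of the others, and let $C_n=0$.

Suppose that characteristic functions $\chi_n$ satisfy $\chi_n^n\to e^\Psi$, a Gaussian characteristic function. The convergence is locally uniform, so taking continuous logarithms gives $\chi_n^{k_n}\to e^{\Psi/2}$ whenever $k_n/n\to1/2$. Hence Assumption 1(ii) holds, with both limits distributed as $D/2+x'W/\sqrt2$.

At a non-isolated $\tau$, the vector $W(\tau)$ has full support and $f_\infty^\tau$ has a minimizer almost surely. The conjugate of $D^\tau$ is therefore finite on a dense set, and hence everywhere. This means that $D^\tau$ is superlinear. Thus Assumption 1(iii) holds, and Theorem 2 applies.

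(b) Choose $e\ne0$ with $e'W(\tau_0)=0$ almost surely. Put

$$D_0=D^{\tau_0},\qquad \underline D(x)=\inf_{t\in\mathbb R}D_0(x+te),\qquad G=\tfrac12\{\underline D-\underline D(0)-D_0\}.$$

Let $w\perp e$ be such that $D_0(x)+x'w$ has a unique minimizer $y$. Almost every value of $W(\tau_0)$ has this property. Since

$$\underline D(x)+x'w=\inf_t\{D_0(x+te)+(x+te)'w\},$$

the convex function $\underline D$ is finite, and $y$ also minimizes $\underline D(x)+x'w$. It follows that, for every $\lambda\in[0,1]$, we have $D_0+\lambda G\in\mathcal C$, and $y$ is the unique minimizer of $D_0(x)+\lambda G(x)+x'w$. Moreover $G\not\equiv0$, since otherwise $D_0$ would be constant in the direction $e$, contrary to uniqueness.

Choose $n^{n+1}$ distinct points $\tau_{nj}\neq\tau_0$ within distance $1/n$ of $\tau_0$. Let $W_i$ be copies of $W$ and let $\beta_{ij}$ be Bernoulli variables with mean $1/n$, all independent. Define the $i$th summand to be

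$$n^{-1}\{D_0(x)+\beta_{ij}G(x)\}+n^{-1/2}x'W_i(\tau_0)\quad\text{at }\tau=\tau_{nj},$$

and $n^{-1}D(x,\tau)+n^{-1/2}x'W_i(\tau)$ at all other $\tau$.

Let $\kappa_n$ send every $\tau_{nj}$ to $\tau_0$ and fix the other points. Then

$$f_n(x,\tau)=\tilde f_n(x,\kappa_n\tau)+\lambda_n(\tau)G(x),$$

where $\tilde f_n$ has the law of $f_\infty$, $\lambda_n(\tau)\in[0,1]$ and $\mathrm E\lambda_n(\tau)\le1/n$. Hence $f_n\xrightarrow{fd}f_\infty$. The minimizers of $f_n$ are distributed as $x_\infty(\kappa_n\,\cdot)$, so (2) holds.

With probability $1-(1-n^{-n})^{n^{n+1}}\ge1-e^{-n}$, some $j$ has $\beta_{ij}=1$ for all $i\le n$. For this $j$ we have $f_n^{\tau_{nj}}-f_n^{\tau_0}=G$. Since $G(\xi_k)\ne0$ for some $k$, and $f_\infty$ is continuous, (1) fails. □

### 2.4. Asymptotic representation and the bootstrap

From now on, $T$ is an arbitrary set. Let $Z,Z_1,Z_2,\dots$ be i.i.d. Let $m(\theta,\tau,z)$ be real valued, convex in $\theta\in\mathbb R^d$ and measurable in $z$. Let $\psi_\tau(z)$ be a measurable subgradient at a nonrandom point $\theta_0(\tau)$, and put

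$$r(h,\tau,z)=m(\theta_0(\tau)+h,\tau,z)-m(\theta_0(\tau),\tau,z)-h'\psi_\tau(z)\ge0.$$

The local objective function is $f_n(x,\tau)=x'W_n(\tau)+R_n(x,\tau)$, where

$$W_n(\tau)=n^{-1/2}\sum_{i=1}^n\psi_\tau(Z_i),\qquad R_n(x,\tau)=\sum_{i=1}^nr(n^{-1/2}x,\tau,Z_i).$$

Let $\hat\theta_n(\tau)$ minimize $\sum_im(\theta,\tau,Z_i)$ up to an error that is $o_p(1)$ uniformly in $\tau$. Then $x_n=n^{1/2}(\hat\theta_n-\theta_0)$ satisfies (3).

The following conditions are essentially those of [5, Theorem 2.1], made uniform in $\tau$, together with nonsingularity of the score covariance. Each expectation involves only one value of $\tau$.

**Assumption 2.** (i) $\mathrm E\psi_\tau(Z)=0$ and $\mathrm E\|\psi_\tau(Z)\|^2<\infty$ for each $\tau$. The eigenvalues of $\operatorname{Var}\psi_\tau(Z)$ are bounded away from zero.

(ii) There are symmetric matrices $Q(\tau)$, with eigenvalues in a compact interval $\Lambda\subset(0,\infty)$, such that, uniformly in $\tau$ as $h\to0$,

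$$\mathrm Er(h,\tau,Z)=\tfrac12h'Q(\tau)h+o(\|h\|^2),\qquad\mathrm Er(h,\tau,Z)^2=o(\|h\|^2).$$

We say that $\{\psi_\tau\}$ is Donsker if $W_n$ converges weakly to a tight limit in $(\ell^\infty(T))^d$.

**Theorem 4.** *Under Assumption 2, the following are equivalent.*

*(a) $n^{1/2}(\hat\theta_n-\theta_0)$ converges weakly to a tight limit in $(\ell^\infty(T))^d$.*

*(b) $\{\psi_\tau\}$ is Donsker and, for every $x$,*

$$\sup_\tau|R_n(x,\tau)-\tfrac12x'Q(\tau)x|\xrightarrow{p}0.\tag{8}$$

*Either condition implies*

$$\sup_\tau\|n^{1/2}(\hat\theta_n(\tau)-\theta_0(\tau))+Q(\tau)^{-1}W_n(\tau)\|\xrightarrow{p}0.\tag{9}$$

**Proof.** That (b) implies (9) and (a) is essentially Theorem 2 of [1]. We use the following form of the argument.

(★) Given $\varepsilon,M>0$, there is an integer $K$ with the following property. Suppose that $R$ is convex, $Q$ is symmetric with eigenvalues in $\Lambda$, $\|w\|\le M$, and $|R(\xi_j)-\xi_j'Q\xi_j/2|\le1/K$ for $j\le K$. Then every $(1/K)$-minimizer of $x'w+R(x)$ is within $\varepsilon$ of $-Q^{-1}w$.

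Indeed, a sequence of counterexamples would have a subsequence along which $(Q,w)$ converges, and this would contradict Lemma 2. By (★), (b) implies (9), and hence (a).

Now assume (a), and call the limit $x_\infty$. By Chebyshev's inequality,

$$R_n(x,\tau_n)-\tfrac12x'Q(\tau_n)x\xrightarrow{p}0\tag{10}$$

for every nonrandom sequence $\tau_n$. So (★) gives $x_n(\tau)=-Q(\tau)^{-1}W_n(\tau)+o_p(1)$ for each fixed $\tau$. Thus $x_\infty$ is a tight centered Gaussian process, with standard deviation pseudometric

$$\rho_0(\sigma,\tau)=\|Q(\sigma)^{-1}\psi_\sigma-Q(\tau)^{-1}\psi_\tau\|_{L^2}.$$

By [15, Example 1.5.10], $T$ is totally bounded under $\rho_0$, the paths of $x_\infty$ are uniformly continuous, and $x_n$ is asymptotically equicontinuous. All three properties persist under

$$\rho(\sigma,\tau)=\rho_0(\sigma,\tau)+\|Q(\sigma)-Q(\tau)\|.$$

Adjoin to $T$ the missing limits of $\rho$-Cauchy sequences, to obtain a compact space $\bar T$. The maps $Q$, $W=-Qx_\infty$ and $\tau\mapsto\psi_\tau\in L^2$ extend continuously to $\bar T$, and the eigenvalue bounds are preserved. At each new point, define $f_n$ and $x_n$ by their values at a nonrandom point of $T$ within distance $1/n$.

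By equicontinuity, (2) holds on $\bar T$. By (10), the $L^2$-continuity of $\psi_\tau$ and the central limit theorem,

$$f_n\xrightarrow{fd}f_\infty,\qquad f_\infty(x,\tau)=\tfrac12x'Q(\tau)x+x'W(\tau).$$

Theorem 3(a) now gives (1), for any finite collection of points $x$.

Define $\tilde W_n$ by $e'\tilde W_n(\tau)=\{f_n(e,\tau)-f_n(-e,\tau)\}/2$ for each coordinate vector $e$. By (1) and the continuous mapping theorem, $\tilde W_n\rightsquigarrow W$ and, for every $x$,

$$\sup_\tau|f_n(x,\tau)-x'\tilde W_n(\tau)-\tfrac12x'Q(\tau)x|\xrightarrow{p}0.\tag{11}$$

For $\tau\in T$, the vector $W_n(\tau)$ is a subgradient of $f_n^\tau$ at zero. Hence, for $t>0$,

$$-t^{-1}f_n(-te,\tau)\le e'W_n(\tau)\le t^{-1}f_n(te,\tau).$$

Together with (11), this gives

$$\sup_{\tau\in T}|e'(W_n(\tau)-\tilde W_n(\tau))|\le\tfrac t2\max\Lambda+o_p(1).$$

Since $t$ is arbitrary, $W_n-\tilde W_n\xrightarrow{p}0$ uniformly. Therefore $W_n\rightsquigarrow W$, and (11) becomes (8). □

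Let $(M_{n1},\dots,M_{nn})$ be multinomial with parameters $(n;1/n,\dots,1/n)$, independent of the data. Let $\hat\theta_n^*(\tau)$ minimize $\sum_iM_{ni}m(\theta,\tau,Z_i)$, again up to a uniform $o_p(1)$ error. We take the estimators to be functions of the data and the weights. Write $\mathrm E_M$ for expectation over the weights, and $BL_1$ for the set of 1-Lipschitz functions bounded by 1.

**Corollary 1.** *Suppose Assumption 2 holds and $n^{1/2}(\hat\theta_n-\theta_0)\rightsquigarrow x_\infty$, with $x_\infty$ tight in $(\ell^\infty(T))^d$. Then*

$$\sup_{H\in BL_1}|\mathrm E_MH(n^{1/2}(\hat\theta_n^*-\hat\theta_n))-\mathrm EH(x_\infty)|\xrightarrow{p}0.$$

**Proof.** Let $W_n^*,R_n^*$ be the sums $W_n,R_n$ formed with the weights $M_{ni}$. By Theorem 4, $\{\psi_\tau\}$ is Donsker. The Giné–Zinn theorem ([14]; [15, Theorem 3.6.1]) then says that $W_n^*-W_n$ converges weakly to $W=-Qx_\infty$, both unconditionally and in the conditional sense of the corollary.

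It suffices to prove (8) for $R_n^*$. Indeed, (★) and (9) then give, uniformly in $\tau$,

$$n^{1/2}(\hat\theta_n^*-\hat\theta_n)=-Q^{-1}(W_n^*-W_n)+o_p(1).$$

Fix $x$. For $I\subset\{1,\dots,n\}$, put $R^I(\tau)=\sum_{i\in I}r(n^{-1/2}x,\tau,Z_i)$. With $I_j=\{i:M_{ni}\ge j\}$, we have $R_n^*(x,\cdot)=\sum_{j\ge1}R^{I_j}$.

For fixed $j$, $|I_j|/n\xrightarrow{p}p_j$, where $p_j$ is the probability that a Poisson variable with mean 1 is at least $j$. Note that $\sum_jp_j=1$. If $|I|=k$, then $R^I$ is a copy of $R_k((k/n)^{1/2}x,\cdot)$. Also, $t\mapsto r(tx,\tau,z)$ is nondecreasing on $[0,\infty)$. Conditioning on the weights and using (8), we therefore obtain

$$\sup_\tau|R^{I_j}(\tau)-\tfrac12p_jx'Q(\tau)x|\xrightarrow{p}0.\tag{12}$$

It remains to control large $j$. By (8), there are $K$ and $l_0$ such that $\mathrm P_*(\sup_\tau R_l(x,\tau)\le K)\ge1/2$ for $l\ge l_0$. Let $2^j\ge l_0$, and let $I$ be nonrandom with $1\le k=|I|\le8^{-j}n$. Put $l=2^jk$.

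The sum $R_l(x,\cdot)$ consists of $2^j$ independent nonnegative blocks of $k$ terms. Let $q$ be the inner probability that one block is at most $K$ for all $\tau$. Fubini's inequality gives $q^{2^j}\ge1/2$, so $1-q\le2^{-j}$. Since $l/n\le4^{-j}$, convexity gives $r(n^{-1/2}x,\tau,z)\le2^{-j}r(l^{-1/2}x,\tau,z)$. Hence

$$\mathrm P^*\big(\sup_\tau R^I(\tau)>2^{-j}K\big)\le2^{-j}.$$

Finally, $\mathrm E|I_j|\le n/j!$, so $\mathrm P(|I_j|>8^{-j}n)\le8^j/j!$. For $2^J\ge l_0$ and every $n$, it follows that

$$\mathrm P^*\Big(\sup_\tau\sum_{j>J}R^{I_j}(\tau)>2^{-J}K\Big)\le2^{-J}+\sum_{j>J}\frac{8^j}{j!}.$$

This bound and (12) prove (8) for $R_n^*$. □

## 3. Examples

In this section, "converges" means converges weakly to a tight limit in $(\ell^\infty(T))^d$.

### 3.1. Regression indexed by a weight function

Let $Y=X'\theta_0+\epsilon$, where $\epsilon$ is independent of $X$. Assume that $X$ is bounded, that its first coordinate is 1, and that $\mathrm E[XX']$ is nonsingular.

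Let $\ell$ be a convex Lipschitz loss with right derivative $\varphi$, and put $\lambda(t)=\mathrm E\varphi(\epsilon+t)$. Assume that $\lambda(t)=\lambda_0t+o(t)$ as $t\to0$, with $\lambda_0>0$, and that $\mathrm E\varphi(\epsilon)^2>0$. Quantile regression and Huber regression are standard cases.

Let $T$ be any class of measurable functions $w$ with values in a fixed compact subinterval of $(0,\infty)$. Let $\hat\theta_n(w)$ minimize $\sum_iw(X_i)\ell(Y_i-X_i'\theta)$. Portier [11] obtains weak convergence of such processes from Donsker conditions on the weights. In this model the condition is exact.

**Corollary 2.** *Under these conditions, $n^{1/2}(\hat\theta_n(\cdot)-\theta_0)$ converges if and only if $T$ is a Donsker class for the law of $X$.*

**Proof.** We have $\psi_w=-w(X)X\varphi(\epsilon)$ and

$$r(h,w,Z)=w(X)X'h\int_0^1\{\varphi(\epsilon)-\varphi(\epsilon-sX'h)\}\,\mathrm ds.\tag{13}$$

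The expansion of the mean holds with $Q(w)=\lambda_0\mathrm E[w(X)XX']$. Since $0\le r\le C\|h\|$, we have $\mathrm Er^2=O(\|h\|^3)$. Thus Assumption 2 holds.

Suppose that the estimator converges. By Theorem 4, the first coordinates $\{w(X)\varphi(\epsilon)\}$ form a Donsker class. Hence $n^{-1/2}\sum_i\varphi(\epsilon_i)\{w(X_i)-\mathrm Ew(X)\}$ has a tight weak limit. For bounded, centered, nondegenerate multipliers independent of the $X_i$, this is equivalent to $T$ being Donsker [15, Theorem 2.9.2].

Conversely, let $T$ be Donsker. Since $\varphi$ is monotone, the functions $\varphi(\epsilon-X'h)$, $h\in\mathbb R^d$, form a bounded VC-subgraph class. Products of uniformly bounded Donsker classes are Donsker [15, Example 2.10.8]. Hence $\{w(X)X\varphi(\epsilon-X'h):w\in T,h\in\mathbb R^d\}$ is Donsker.

By monotonicity,

$$\mathrm E|\varphi(\epsilon)-\varphi(\epsilon-X'h)|=\mathrm E|\lambda(-X'h)|\to0\quad\text{as }h\to0,$$

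and boundedness gives convergence in $L^2$ as well. Asymptotic equicontinuity of the empirical process and (13) now give $\sup_w|R_n(x,w)-\mathrm ER_n(x,w)|\xrightarrow{p}0$. So condition (b) of Theorem 4 holds. □

### 3.2. Least squares with a nuisance parameter

Let $m(\theta,\tau,Z)=(Y_\tau-X_\tau'\theta)^2/2$, as in threshold regression. Let $\theta_0(\tau)$ be the population coefficient and $e_\tau=Y_\tau-X_\tau'\theta_0(\tau)$. Suppose that $\sup_\tau\mathrm E\|X_\tau\|^4<\infty$. Suppose also that $\mathrm E[X_\tau X_\tau']$ and $\mathrm E[e_\tau^2X_\tau X_\tau']$ are finite, with eigenvalues bounded away from zero.

Here $r(h,\tau,Z)=(X_\tau'h)^2/2$, so Assumption 2 holds. By Theorem 4, the normalized least squares process converges if and only if $\{X_\tau e_\tau\}$ is Donsker and $\{X_\tau X_\tau'\}$ obeys the uniform weak law of large numbers.

Neither condition implies the other. If $X_\tau=1$, the second is trivial and the first may fail. For the other direction, take $T=\mathbb N$, let the $X_\tau$ be independent and uniform on $\{1,2\}$, and let $Y_\tau=\zeta/X_\tau$ for an independent symmetric sign $\zeta$. Every score equals $-\zeta$, but the uniform law fails. So the estimator does not converge, although its finite dimensional limit is constant in $\tau$.

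### 3.3. Pointwise quantiles of a random process

Let $Y_1,Y_2,\dots$ be i.i.d. copies of a process $(Y(\tau))_{\tau\in T}$, and fix a level $\alpha\in(0,1)$. Suppose that, uniformly in $\tau$ as $h\to0$,

$$\mathrm P(Y(\tau)\le q(\tau)+h)=\alpha+g(\tau)h+o(h),$$

where $g$ is bounded and bounded away from zero. Let $\hat q_n(\tau)$ be a sample $\alpha$-quantile of $Y_1(\tau),\dots,Y_n(\tau)$. Swanson [19] proved weak convergence for the median of Brownian motions. Kuelbs and Zinn [20] derived quantile limit theorems from Donsker theorems for indicator classes.

For the check loss, $\psi_\tau=I(Y(\tau)\le q(\tau))-\alpha$ has variance $\alpha(1-\alpha)$, and $0\le r\le|h|$. Assumption 2 therefore holds with $Q=g$. Moreover $R_n(x,\tau)=\int_0^xN_n(s,\tau)\,\mathrm ds$, where

$$N_n(s,\tau)=n^{-1/2}\sum_{i=1}^n\{I(Y_i(\tau)\le q(\tau)+n^{-1/2}s)-I(Y_i(\tau)\le q(\tau))\}.$$

Since $N_n$ is monotone in $s$, difference quotients and Riemann sums show that (8) is equivalent to

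$$\sup_\tau|N_n(s,\tau)-g(\tau)s|\xrightarrow{p}0\quad\text{for every }s.\tag{14}$$

Thus $n^{1/2}(\hat q_n-q)$ converges if and only if the sets $\{Y(\tau)\le q(\tau)\}$ form a Donsker class and (14) holds. Unlike an inversion by Vervaat's lemma, the necessity uses convergence at only one quantile level.

## Appendix

All functions in the Appendix are nonrandom.

### A.1. Minimizers of quasi-convex functions

**Lemma 2.** *Let $g_n:\mathbb R^d\to\mathbb R$ be quasi-convex, and let $g$ be continuous with a unique minimizer $y$. If $g_n\to g$ on a dense set and $y_n$ is an $o(1)$-minimizer of $g_n$, then $y_n\to y$.*

**Proof.** Otherwise, along a subsequence, $\|y_n-y\|\ge2\delta>0$ and $u_n=(y_n-y)/\|y_n-y\|\to u$. Put $z=y+\delta u$, and choose $c$ with $g(y)<c<g(z)$.

Take a simplex whose vertices lie in the dense set and satisfy $g<c$, and which contains a ball of radius $2r>0$ about $y$. For large $n$, we have $g_n<c$ at these vertices and at $y_n$. By quasi-convexity, $g_n<c$ on their convex hull.

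Since $\delta/\|y_n-y\|\le1/2$, this hull contains the ball of radius $r$ about $y+\delta u_n$. It therefore eventually contains the ball of radius $r/2$ about $z$. Hence $g\le c$ on a dense subset of the latter ball, which contradicts $g(z)>c$. □

### A.2. Recovering a convex function from perturbed minimizers

Recall that $q_n$ epi-converges to $q$ if, for every $z$, we have $\liminf q_n(z_n)\ge q(z)$ for all $z_n\to z$, and $q_n(z_n)\to q(z)$ for some $z_n\to z$. We use two facts from [16, Theorems 7.6 and 7.17]. Every sequence of convex functions has a subsequence that epi-converges to an extended-valued, lower semicontinuous convex function. If this limit is finite everywhere, the convergence is locally uniform.

**Lemma 3.** *Let $a_n\to a$ in $\mathcal C$, let $\tilde a_n\in\mathcal C$, and let $b\in\mathcal C$ be superlinear. Suppose that for every $v\in\mathbb R^d$ there are sequences $b_n,\tilde b_n\to b_v$ in $\mathcal C$, and $o(1)$-minimizers $y_{n,v}$ of $a_n+b_n$ and $\tilde y_{n,v}$ of $\tilde a_n+\tilde b_n$, such that $y_{n,v}-\tilde y_{n,v}\to0$. Then $\tilde a_n\to a$ in $\mathcal C$.*

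**Proof.** The function $p=a+b$ is superlinear, because $a$ has an affine minorant. Its conjugate $p^*(v)=\sup_x\{v'x-p(x)\}$ is therefore finite, and is differentiable on a set $E$ of full Lebesgue measure.

For $v\in E$, the point $y_v=\nabla p^*(v)$ is the unique minimizer of $p(x)-v'x$. Lemma 2 gives $y_{n,v}\to y_v$, and hence $\tilde y_{n,v}\to y_v$.

Put $q_n=\tilde a_n+b$. Since $\tilde b_n\to b_v$ locally uniformly, the minimizing property of $\tilde y_{n,v}$ gives

$$q_n(z_n)\ge q_n(\tilde y_{n,v})+v'(z_n-\tilde y_{n,v})-o(1)\tag{15}$$

for every $v\in E$ and every bounded sequence $z_n$.

Fix $v_0\in E$ and let $c_n=q_n(\tilde y_{n,v_0})$. Any subsequence has a further subsequence along which $q_n-c_n$ epi-converges to a lower semicontinuous convex function $q$. We have $q(y_{v_0})\le0$. By (15) with $v=v_0$, we also have $q(z)\ge v_0'(z-y_{v_0})$ for all $z$. Thus $q$ is proper.

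For any $z$, choose $z_n\to z$ with $q_n(z_n)-c_n\to q(z)$. Passing to the limit in (15) gives

$$q(z)\ge q(y_v)+v'(z-y_v),\qquad v\in E.$$

Hence $v\in\partial q(y_v)$, or equivalently $y_v\in\partial q^*(v)$. In particular, $q^*$ is finite on $E$, and by convexity it is finite everywhere.

It follows that $\nabla q^*=\nabla p^*$ almost everywhere. Both conjugates are locally Lipschitz, so they differ by a constant. Conjugating again gives $q=p+c$ for a constant $c$.

The limit is therefore finite, and $q_n-c_n\to p+c$ locally uniformly along the subsequence. Since $q_n(0)=p(0)=0$, we have $c_n\to-c$, and so $q_n\to p$. Every subsequence has such a further subsequence, which proves $\tilde a_n\to a$. □
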